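# MINIMAX REGRET FOR REINFORCEMENT LEARNING WITH CONTINUOUS CONTROLS UNDER A POLYAK-ŁOJASIEWICZ CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In linear Markov decision processes (MDPs) with continuous controls, smoothness and the Polyak-Łojasiewicz (PL) inequality have been used to justify choosing actions by gradient ascent. The resulting regret bound is $\widetilde O(d^{3/2}H^2\sqrt K)$ for $d$ features, horizon $H$ and $K$ episodes. We show that these conditions also make exploration cheaper. For $m$-dimensional actions, interior optima and features with Lipschitz Hessians, we give an algorithm whose regret after a polynomial burn-in is

$$\widetilde O\Big(\sqrt{\min\{m,d\}\,d\,H^3K}\Big),$$

and we prove a matching lower bound. When $m\ll d$, this is below the rate $d\sqrt{H^3K}$ that is optimal for general linear MDPs. The bound allows adaptively chosen initial states and contains no condition number. If only gradients are Lipschitz, it holds with one extra factor of the condition number. When the Bellman backups satisfy a PL inequality, the algorithm needs no maximization oracle.

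## 1 INTRODUCTION

A reinforcement learning (RL) agent with continuous controls can neither try every action nor enumerate actions to find the best one. The paper introducing PETS (Anonymous) addresses the first problem with Langevin Thompson Sampling and the second with gradient ascent. Its main result (Theorem 3.1, stated fully as Theorems C.10 and C.11) concerns linear MDPs whose action-value functions are smooth and satisfy the PL inequality. It gives regret $\widetilde O(d^{3/2}H^{3/2}\sqrt T)$ with $T=HK$, the rate that Ishfaq et al. (2024a) obtained for discrete actions.

The best rate for general linear MDPs is $\widetilde\Theta(d\sqrt{H^3K})$, also after a polynomial burn-in (He et al., 2023; Agarwal et al., 2023; Zhao et al., 2026). Those algorithms maximize a nonconcave optimistic function over all actions, and their bounds do not improve when the action dimension $m$ is small.

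In the analysis of PETS, the PL inequality serves only to make gradient ascent converge. It also has a statistical meaning: the loss of an action is controlled by the gradient *at that action*. An agent therefore needs to predict only $m$ numbers, and it can learn them by slightly perturbing, or dithering, its action.

Two obstacles stand between this observation and a sharp bound. (1) Regression targets contain estimated future values, whose errors may exceed the regret we want to prove. We show that a symmetric perturbation cancels these errors to the required order. (2) Isotropic perturbations pay for poor conditioning. We show that the Hessian can be learned at lower-order cost, and that it is a valid preconditioner even when the maximizer is not unique.

### 1.1 Contributions

- We prove a high-probability regret bound of $\widetilde O(\sqrt{\min\{m,d\}dH^3K})$. For $m\le d$, it improves the PETS bound by a factor of $d\sqrt{H/m}$ and the general minimax rate by $\sqrt{d/m}$.
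- We prove a lower bound that matches it in $m,d,H$ and $K$, up to the square root of a logarithm.
- We show that gradient ascent suffices even when the fitted functions have spurious local maxima, provided that the true Bellman backups satisfy a PL inequality.

## 2 PRELIMINARIES

**Reinforcement Learning** We study an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r)$ with compact convex $\mathcal A\subset\mathbb R^m$ and deterministic rewards $r_h\in[0,1]$. We write $\mathbb P_hf(x,a)$ and $\mathbb V_hf(x,a)$ for the mean and variance of $f$ at the next state. The gap of an action is $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$. The initial state $x_1^k$ may depend on the whole past, and

$$\operatorname{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

Derivatives are taken in the action, and $\mathbb B(a,\rho)$ is a closed Euclidean ball.

**Linear MDPs** For a known feature map $\phi$ into $\mathbb R^d$, let $Q_w=\phi^\top w$. Put $R=2H\sqrt d$.

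**Assumption 1.** We have $\|\phi\|\le1$ and $r_h=Q_{\theta_h}$ with $\|\theta_h\|\le\sqrt d$. For bounded measurable $f$, we have $\mathbb P_hf=Q_{\nu_h(f)}$ with $\|\nu_h(f)\|\le\sqrt d\|f\|_\infty$. For some $G\ge1$, every $Q_w(x,\cdot)$ and its gradient are $G\|w\|$-Lipschitz.

Thus $Q_h^*=Q_{w_h^*}$ with $\|w_h^*\|\le R$. Put $\Gamma=GR$. Let $\mathcal W\subseteq\mathbb B(0,R)$ be a known closed convex set containing every $w_h^*$, such that $\nabla Q_w(x,\cdot)$ is $L$-Lipschitz for all $w\in\mathcal W$, with $L\le\Gamma$. One can always take $\mathcal W=\mathbb B(0,R)$ and $L=\Gamma$.

**Curvature** The statistical gain uses the PL inequality only for $Q^*$, and only near its maximizers.

**Assumption 2.** There are $\Delta_0>0$ and $\mu\in(0,L]$ such that $\Delta_h(x,a)\le\Delta_0$ implies

$$\mathbb B(a,1)\subseteq\mathcal A\qquad\text{and}\qquad\|\nabla Q_h^*(x,a)\|^2\ge2\mu\Delta_h(x,a).$$

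The unit radius only fixes the scale of the actions.

**Gradient-based Optimization** The agent also needs a way to search the action space.

**Assumption 3.** One of the following holds.

(a) A deterministic routine maximizes any $Q_w(x,\cdot)$ to accuracy $1/K$. In this case put $\kappa_0=0$.

(b) There are $\kappa_0>0$ and a known nonempty closed convex $\mathcal C$ with $\mathcal C+\mathbb B(0,1)\subseteq\mathcal A$ such that every backup $F=(r_h+\mathbb P_hV)(x,\cdot)$, with $V:\mathcal S\to[0,H]$, satisfies

$$\max_{\mathcal A}F-F(a)\le\kappa_0\max_{a'\in\mathcal C}\Big\{\langle\nabla F(a),a'-a\rangle-\tfrac\Gamma2\|a'-a\|^2\Big\}\qquad\text{for all }a\in\mathcal C.$$

Condition (b) is the proximal PL inequality of Karimi et al. (2016). It holds with $\kappa_0=\Gamma/\mu$ if each backup is $\mu$-strongly concave with a maximizer $a^*\in\mathcal C$: take $a'=a+(\mu/\Gamma)(a^*-a)$.

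The last assumption is optional.

**Assumption 4.** The Hessian of every $Q_w(x,\cdot)$ is $G\|w\|$-Lipschitz in operator norm.

**Relation to the PETS Hypothesis** Anonymous imposes smoothness and the PL inequality on the sampled functions, and runs unconstrained gradient ascent. This hypothesis must be localized to have content. If a bounded $L$-smooth $F$ satisfies the PL inequality on all of $\mathbb R^m$, a descent step of size $1/L$ multiplies $\sup F-F$ by at least $1+\mu/L$, so $F$ is constant.

Assumptions 2 and 3 are our localized version. A Gaussian sampler has full support, so a hypothesis on all its outputs covers $w_h^*$. The earlier proof uses the hypothesis to obtain approximate maximization, as in 3(a). Bounded feature derivatives and interior optima are explicit additions.

## 3 METHOD

Our algorithm, Certify-then-Dither (CTD), combines a coarse global learner with a precise local learner. Only the local learner contributes to the leading term. The constants of Section 2 are known, and we set

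$$p=\min\{m,d\},\quad\iota=\log\frac{4dHK}\delta,\quad\lambda=\sqrt{\frac{pd\iota}{HK}},\quad t=K^{-1/15},\quad\gamma=t^6,\quad\eta=K^{-1/4}\sqrt{\mu/2}.$$

### 3.1 Certifying an Action

The global learner runs least-squares value iteration with a large bonus, as specified in Appendix A.1. It returns a policy $\bar\pi$, optimistic values $\overline V_h$, and bounds $\underline Q_h\le Q_h^*\le\overline Q_h$ of width $U_h=\overline Q_h-\underline Q_h$.

At state $x$, the agent checks the width at $\bar a=\bar\pi_h(x)$. It also checks the *probes* $\bar a+t\mathbf e_i$ and $\bar a+t\mathbf e_i+t\mathbf e_j$, for $i,j\in[m]$. If a width is large, the global learner controls the rest of the episode. Otherwise $\bar a$ is $\gamma$-optimal, and the agent has estimates of the variance and, under Assumption 4, the Hessian.

### 3.2 Dithering

A gap of $\gamma=K^{-2/5}$ is still too large. The local learner therefore keeps its own weight $w_h$ and climbs $Q_{w_h}$ from $\bar a$ to a nearly stationary point $\hat a$. It plays $\hat a+z$ or $\hat a-z$, for a random $z$ of length about $K^{-1/4}$. It then regresses the signed outcome on the difference of the two feature vectors.

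### 3.3 Regret Guarantees

**Theorem 3.1 (informal).** *Under Assumptions 1–4 and after a polynomial burn-in, CTD satisfies*

$$\operatorname{Regret}(K)=O\Big(\sqrt{\min\{m,d\}\,dH^3K\iota}\Big)$$

*with probability at least $1-\delta$, for any $\delta\in(0,1)$. Without Assumption 4, the bound holds with an extra factor $L/\mu$.*

The formal statement is Theorem B.9, and Theorem B.10 gives the lower bound.

### 3.4 Implementation Details

**Algorithm 1** CTD Pseudocode

```
for each h: D_h ← ∅,  Σ_h ← I/R²,  w_h ← any point of 𝒲
for episode k = 1, ..., K:
    run the global learner on D_1, ..., D_H;  mode ← local
    for h = 1, ..., H:
        observe x;  ā ← π̄_h(x)
        if mode = global or U_h(x, ā) > γ:
            mode ← global;  play ā
        else if some probe a has U_h(x, a) > √γ:
            mode ← global;  play that probe
        else:
            take a local step (Algorithm 2)
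        if mode = global: add the transition to D_h
```

## 4 COMPARISON WITH BASELINES

| Method | Leading regret term | Action selection |
|---|---|---|
| PETS analysis (Anonymous) | $d^{3/2}H^2\sqrt K$ | gradient ascent |
| Ishfaq et al. (2024b) | $dH^2\sqrt K$ | feel-good sampling and exact maximization |
| He et al. (2023); Zhao et al. (2026) | $d\sqrt{H^3K}$ | maximization with a bonus |
| **CTD**, Assumptions 1–4 | $\sqrt{\min\{m,d\}dH^3K}$ | gradient ascent under 3(b) |
| **Lower bound**, Assumptions 1–4 | $\sqrt{\min\{m,d\}dH^3K}$ | any |

The second and third rows need no curvature, so our bound does not contradict the general lower bound. Without Assumption 4, our leading term improves on the first row when $(L/\mu)^2p\ll d^2H$, and on the third when $(L/\mu)^2p\ll d$.

Our guarantee concerns a new algorithm and does not sharpen the bound for Thompson Sampling itself. The burn-in has high degree, and we report no experiments.

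## 5 RELATED WORK

**Exploration.** The global learner follows Jin et al. (2020), with pessimistic values and variance estimates as in He et al. (2023). Variance-weighted regression in this setting goes back to Zhou et al. (2021). Exploring only when a prediction is uncertain is the principle of Li et al. (2008). Our search under 3(a) uses the polyhedral confidence set of Dani et al. (2008).

**Bandit Optimization.** Spherical gradient estimates come from Flaxman et al. (2005). Hazan & Levy (2014) use ellipsoidal perturbations, and Yu et al. (2023) adapt sampling to the Hessian. We borrow the reduction to online regression from Foster & Rakhlin (2020), the update from Hazan et al. (2007), and action centering from Greenewald et al. (2017). Dong et al. (2021) predict derivatives online to reach local maxima. Our lower bound places the quadratic construction of Shamir (2013) in a chain like that of Zhou et al. (2021). Jin (2026) shows that adaptive menus of only $d$ actions can force regret $\Omega(d^{3/4}\sqrt K)$. Our rate therefore cannot be obtained merely by discretizing and counting actions.

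**Continuous Control.** Simchowitz & Foster (2020) show that dithering is optimal for linear quadratic control. Duan & Wainwright (2024) derive fast rates from curvature and stability, given an accurate pilot estimate. Akhavan et al. (2024) study strongly convex contextual bandits in a nonparametric model. We determine the worst-case rate for linear MDPs, with no pilot estimate or coverage assumption.

## 6 CONCLUSION

Smoothness and a local PL inequality reduce the minimax regret of linear MDPs to $\widetilde\Theta(\sqrt{\min\{m,d\}dH^3K})$ for large $K$. It remains open to shorten the burn-in, to allow optima on the boundary, and to find the right dependence on $L/\mu$ without Assumption 4.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

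A. Akhavan, K. Lounici, M. Pontil, and A. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

Anonymous. Practical ϵ-exploring Thompson sampling for reinforcement learning with continuous controls. Manuscript under review.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

Y. Duan and M. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

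K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

E. Hazan and K. Levy. Bandit convex optimization: Towards tight bounds. *NeurIPS*, 2014.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

H. Ishfaq et al. Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. *ICLR*, 2024a.

H. Ishfaq et al. More efficient randomized exploration for reinforcement learning via approximate sampling. *RLC*, 2024b.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

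H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

L. Li, M. Littman, and T. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. *NeurIPS*, 2023.

Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

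## A IMPLEMENTATION DETAILS

We omit the episode index, and also the stage and state when they are fixed. The map $\operatorname{clip}$ truncates to $[0,H]$. All selections are taken to be measurable.

### A.1 The Global Learner

For a sufficiently large absolute constant $C_0$, set

$$\beta=C_0dH\sqrt\iota,\qquad B=(1+\sqrt d)\beta+2R+4\kappa_0m\beta^2.$$

Let $\Lambda_h=I+\sum_{D_h}\phi\phi^\top$. Round its entries to the nearest multiples of $1/d$ and add $I/2$. The result $\widetilde\Lambda_h$ satisfies $\Lambda_h\preceq\widetilde\Lambda_h\preceq2\Lambda_h$. Put $b_h=\|\phi\|_{\widetilde\Lambda_h^{-1}}$.

To *fit* targets $y$ on $D_h$, compute $\Lambda_h^{-1}\sum\phi y$ and project it onto $\mathbb B(0,R)$ in the $\Lambda_h$-norm. Then round each coordinate toward zero to a multiple of $1/(2dK)$.

Start from $\overline V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$, let $\overline w_h,\underline w_h,w_h^{(1)},w_h^{(2)}$ be the respective fits to

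$$r_h+\overline V_{h+1}(x'),\qquad r_h+\underline V_{h+1}(x'),\qquad\overline V_{h+1}(x'),\qquad\overline V_{h+1}(x')^2/H,$$

where $x'$ is the next state. Define

$$\overline Q_h=Q_{\overline w_h}+Bb_h+1/K,\qquad\underline Q_h=Q_{\underline w_h}-Bb_h,$$

$$\overline V_h(x)=\operatorname{clip}\overline Q_h(x,\bar\pi_h(x)),\qquad\underline V_h(x)=\operatorname{clip}\underline Q_h(x,\bar\pi_h(x)).$$

The action $\bar\pi_h(x)$ is computed as follows, with ties broken deterministically.

*Under 3(a).* Run the routine on the $2d$ weights $\overline w\pm\sqrt d\,\beta\,\widetilde\Lambda^{-1/2}\mathbf e_i$. Return the action with the largest value under its own weight.

*Under 3(b).* Put $\epsilon_0=\sqrt{\Gamma/(\kappa_0K)}$.

1. Run projected gradient ascent on $Q_{\overline w}$ over $\mathcal C$, from a fixed point and with step size $1/\Gamma$. Stop after the first move of length at most $\epsilon_0/(2\Gamma)$, and call its endpoint $a_0$.
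2. Let $i$ attain $\rho=\max_i\|\partial_i\phi(a_0)\|_{\widetilde\Lambda^{-1}}$, so that $\rho\le G$. Set $a_1=a_0\pm(\rho/G)\mathbf e_i$, with the sign chosen so that $\langle\nabla Q_{\overline w}(a_0),a_1-a_0\rangle\ge0$.
3. Return whichever of $a_0,a_1$ has the larger value of $b$.

### A.2 The Local Learner

**Algorithm 2** Local step at $(h,x)$, with $w=w_h$ and $\Sigma=\Sigma_h$

1. **Variance.** Set $\sigma^2=H+\big[HQ_{w^{(2)}}(\bar a)-(\operatorname{clip}Q_{w^{(1)}}(\bar a))^2\big]_+$ and $\alpha=\lambda\sigma^2$.
2. **Ascent.** Start at $a=\bar a$, and repeatedly apply the first applicable rule.
   - If $\|\nabla Q_w(a)\|\le\eta$, set $\hat a=a$ and stop.
   - If $Q_w(a)-Q_w(\bar a)\ge2\gamma$, make a *cut*: project $w$ onto $\{v:Q_v(a)-Q_v(\bar a)\le\gamma\}$ and then onto $\mathcal W$, both in the $\Sigma$-norm. Restart at $\bar a$.
   - Otherwise move $a$ a distance $\eta/L$ along $\nabla Q_w(a)$.
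3. **Metric.** Without Assumption 4, set $M=LI$. With it, set $M=\widehat N+\mu I$, where
$$\widehat N_{ij}=-t^{-2}\big[\overline Q(\bar a+t\mathbf e_i+t\mathbf e_j)-\overline Q(\bar a+t\mathbf e_i)-\overline Q(\bar a+t\mathbf e_j)+\overline Q(\bar a)\big].$$
4. **Play.** Let $J\in\mathbb R^{d\times m}$ be the Jacobian of $\phi$ at $\hat a$. Choose a $p$-dimensional subspace $\mathcal L$ containing the range of $M^{-1/2}J^\top$. Draw $u$ uniformly from its unit sphere, and an independent uniform sign $s$. Put $z=\sqrt\alpha M^{-1/2}u$ and play $\hat a+sz$.
5. **Update.** After observing $r$ and $x'$, put
$$\psi=\tfrac12[\phi(\hat a+z)-\phi(\hat a-z)],\qquad Y=s\big[r+\overline V_{h+1}(x')-\overline Q_h(\bar a)\big].$$
Set $\Sigma\leftarrow\Sigma+\psi\psi^\top/\sigma^2$. Using the new $\Sigma$, replace $w$ by the $\Sigma$-projection onto $\mathcal W$ of $w+\Sigma^{-1}\psi(Y-\psi^\top w)/\sigma^2$.

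If an instruction is undefined, or the number of cuts exceeds the bound in Lemma B.5, the agent plays arbitrarily from then on. Neither happens on the confidence event below.

## B REGRET ANALYSIS

The letter $C$ denotes absolute constants. The letter $\mathsf P$ denotes quantities bounded by a fixed polynomial in $d,m,H,G,1/\mu,1/\Delta_0,\kappa_0$ and $\iota$.

A quantity is *small* if it is at most $\mathsf PK^{-c}$ for an absolute $c>0$. We will compare finitely many small quantities with thresholds of the form $1/\mathsf P$. All these comparisons hold once

$$K\ge K_0=\operatorname{poly}\big(d,m,H,G,1/\mu,1/\Delta_0,\kappa_0,\log(1/\delta)\big),\tag{1}$$

which we assume. Let $\mathbb E_k$ be expectation given the history at the start of episode $k$, including $x_1^k$. Put $\ell=\log(12H/\delta)$.

**Proposition B.1.** *Let $X_k$ be determined by the end of episode $k$. Each inequality below fails with probability at most $e^{-\ell}$.*

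*(a) If $|X_k|\le1$, $\mathbb E_kX_k=0$ and $c\in(0,1]$, then $\sum X_k\le c\sum\mathbb E_kX_k^2+\ell/c$.*

*(b) If $0\le X_k\le D$, then $\sum X_k\le2\sum\mathbb E_kX_k+4D\ell$, and $\sum\mathbb E_kX_k\le2\sum X_k+4D\ell$.*

*Proof.* Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum(cX_k-c^2\mathbb E_kX_k^2)$ is a supermartingale. Markov's inequality gives (a). For (b), apply (a) to $\pm(X_k-\mathbb E_kX_k)/D$ with $c=1/2$. □

**Proposition B.2 (Confidence).** *With probability at least $1-\delta/2$, every fit in every episode is within $\beta$, in the $\widetilde\Lambda_h$-norm, of the weight that Assumption 1 assigns to the conditional mean of its target.*

*Proof.* Fix $h$ and $f:\mathcal S\to[0,H]$. The self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) gives, with probability $1-\delta'$ and in all episodes,

$$\Big\|\sum_{D_h}\phi\,(f(x')-\mathbb P_hf)\Big\|_{\Lambda_h^{-1}}^2\le H^2\big(d\log(1+K)+2\log(1/\delta')\big).$$

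The search is deterministic, so $\overline V_{h+1}$ and $\underline V_{h+1}$ are determined by the rounded triple $(\overline w_{h+1},\underline w_{h+1},\widetilde\Lambda_{h+1})$. There are at most $\exp(Cd^2\iota)$ triples, with $C$ independent of $C_0$. A union bound makes the displayed norm at most $CdH\sqrt\iota$ for all targets and stages.

Each true weight has norm at most $R$. Regularization therefore adds at most $R$ to the error, and projection cannot increase it. Rounding adds at most $1$, and changing to the $\widetilde\Lambda_h$-norm costs a factor $\sqrt2$. □

Whether this property holds through episode $k$ is determined before that episode begins. We set all per-episode variables below to zero from its first failure onward. We may then use the property inside $\mathbb E_k$.

**Lemma B.3 (Optimism).** *We have $\underline Q_h\le Q_h^{\bar\pi}\le Q_h^*\le\overline Q_h$ and $\underline V_h\le V_h^{\bar\pi}\le V_h^*\le\overline V_h$. Moreover, $V_h^*(x)\le\overline Q_h(x,\bar\pi_h(x))$, and*

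$$2\beta b_h\le U_h-\mathbb P_h(\overline V_{h+1}-\underline V_{h+1})\le4Bb_h+1/K,\qquad(\overline V_h-\underline V_h)(x)\le U_h(x,\bar\pi_h(x)).\tag{2}$$

*Proof.* Let $F=r_h+\mathbb P_h\overline V_{h+1}$. Proposition B.2 and $B\ge2\beta$ give

$$\beta b\le\overline Q-F\le2Bb+1/K,\qquad\beta b\le r_h+\mathbb P_h\underline V_{h+1}-\underline Q\le2Bb.\tag{3}$$

Clipping is monotone and 1-Lipschitz. All claims thus follow from (3) by backward induction, once we prove $\max F\le\overline Q(\bar a)$.

Under 3(a), the weight of $F$ lies in the convex hull of the $2d$ queried weights. Convexity of $v\mapsto\max_aQ_v(a)$ gives

$$\max F\le Q_{\overline w}(\bar a)+\sqrt d\,\beta b(\bar a)+1/K\le\overline Q(\bar a).$$

Under 3(b), a move of length $y$ increases $Q_{\overline w}$ by at least $\Gamma y^2/2$. The ascent therefore stops within $16R\kappa_0K+1$ moves. Optimality of the last projection and smoothness give

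$$\langle\nabla Q_{\overline w}(a_0),a'-a_0\rangle\le\epsilon_0\|a'-a_0\|\qquad\text{for }a'\in\mathcal C.$$

Also $\|\nabla(F-Q_{\overline w})(a_0)\|\le\sqrt m\beta\rho$. Hence 3(b) yields

$$\max F-F(a_0)\le\frac{\kappa_0(\sqrt m\beta\rho+\epsilon_0)^2}{2\Gamma}\le\frac{\kappa_0m\beta^2\rho^2}\Gamma+\frac1K.$$

By Taylor's theorem and $\widetilde\Lambda\succeq I$,

$$2b(\bar a)\ge\|\phi(a_1)-\phi(a_0)\|_{\widetilde\Lambda^{-1}}\ge\frac{\rho^2}G-\frac G2\frac{\rho^2}{G^2}.$$

Thus $\rho^2\le4Gb(\bar a)$. The choice of sign gives $Q_{\overline w}(a_0)\le Q_{\overline w}(\bar a)+\Gamma\rho^2/(2G^2)\le Q_{\overline w}(\bar a)+2Rb(\bar a)$. Finally, $F(a_0)\le Q_{\overline w}(a_0)+\beta b(\bar a)$. Combining these bounds gives $\max F\le\overline Q(\bar a)$. □

Let $\tau_k$ be the stage at which episode $k$ switches to global mode, and let $\omega_k$ be the width at the action played there. If there is no switch, put $\tau_k=H+1$ and $\omega_k=0$.

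**Lemma B.4 (Switching).** *With probability at least $1-e^{-\ell}$, we have $\sum_k\mathbb E_k\omega_k^2\le\mathsf P$.*

*Proof.* Put $X_k=\sum_{h\ge\tau_k}b_h(x_h^k,a_h^k)^2\in[0,H]$. After the switching action, the agent follows $\bar\pi$. Unrolling (2) bounds $\omega_k$ by $H/K$ plus $4B$ times the conditional expectation of $\sum_{h\ge\tau_k}b_h$. The Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E_k\omega_k^2\le2H^2/K^2+32B^2H\,\mathbb E_kX_k.$$

Every transition counted in $X_k$ is added to $D_h$. It increases $\log\det\Lambda_h$ by $\log(1+\|\phi\|^2_{\Lambda_h^{-1}})\ge b_h^2/2$. Hence $\sum_kX_k\le2dH\log(1+K)$, and Proposition B.1(b) finishes the proof. □

The next three lemmas concern one local step. There Lemma B.3 gives $\Delta(\bar a)\le U(\bar a)\le\gamma$. Put

$$\varrho=\frac{\min\{\Delta_0,\mu\}}{8\Gamma},\qquad\mathcal B=\mathbb B(\bar a,\varrho).$$

Then $\mathcal B$ is interior to $\mathcal A$ and contains the probes. On $\mathcal B$ we have $\Delta\le\gamma+\Gamma\varrho\le\Delta_0$, so the PL inequality holds throughout it. Set $\chi=1$ under Assumption 4, and $\chi=L/\mu$ otherwise.

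**Lemma B.5 (Ascent).** *Step 2 terminates after at most $16R^2(1+R^2K)/\gamma^2$ cuts. No cut increases $\|w-w^*\|_\Sigma$, and every iterate is at small distance from $\bar a$.*

*Proof.* By $L$-smoothness, each move increases $Q_w$ by at least $\eta^2/(2L)$. There are therefore at most $4L\gamma/\eta^2+1$ moves between restarts. Their total length is at most $4\gamma/\eta+\eta/L\le\mathsf PK^{-3/20}$, so they stay in $\mathcal B$.

Each cut's halfspace contains $w^*$, because $\Delta(\bar a)\le\gamma$. Projection onto it moves $w$ by at least $\gamma/2$ in Euclidean norm. Since $\Sigma\succeq I/R^2$, this lowers $\|w-w^*\|_\Sigma^2$ by at least $\gamma^2/(4R^2)$. Projection onto $\mathcal W$ cannot raise that quantity, and it starts at no more than $4(1+R^2K)$. □

**Lemma B.6 (Preconditioning).** *Let $g=\nabla Q^*(\hat a)$. Then $M\succeq\frac\mu2I$, $\|z\|\le\mathsf PK^{-1/4}$, and*

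$$\Delta(\hat a)\le3\chi\|g\|_{M^{-1}}^2,\qquad\tfrac12[\Delta(\hat a+z)+\Delta(\hat a-z)]\le\Delta(\hat a)+\alpha/2.$$

*Proof.* The bound on $z$ follows from the bound on $M$ and $\alpha\le\mathsf PK^{-1/2}$. Note that $z^\top Mz=\alpha$. For $M=LI$, the remaining claims follow directly from the PL inequality and smoothness.

Suppose now that Assumption 4 holds, and put $N(a)=-\nabla^2Q^*(a)$. At $\bar a$ and every probe, $0\le\overline Q-Q^*\le t^3$. The exact second difference quotient is an average of $N_{ij}$ over points within $2t$ of $\bar a$. Thus $\|\widehat N-N(\bar a)\|\le2m(1+\Gamma)t\le\mu/4$. Since $\Gamma\varrho\le\mu/8$,

$$N(a)+\tfrac\mu2I\preceq M\preceq N(a)+\tfrac{3\mu}2I\qquad\text{for all }a\in\mathcal B.\tag{4}$$

We next use the gradient-flow argument of Karimi et al. (2016). Start $\dot a=\nabla Q^*(a)$ at $\hat a$. While the flow is in $\mathcal B$ and $\Delta>0$, the function $\sqrt\Delta$ decreases at rate

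$$\frac{\|\nabla Q^*\|^2}{2\sqrt\Delta}\ge\sqrt{\mu/2}\,\|\dot a\|.$$

Write $D=\Delta(\hat a)$. The path has length at most $\sqrt{2D/\mu}$, which is small because $D\le\gamma+\Gamma\|\hat a-\bar a\|$. So it stays in $\mathcal B$, its gap decays exponentially, and it converges to a maximizer $a^*\in\mathcal B$.

Since $N^*=N(a^*)\succeq0$, inequality (4) gives $M\succeq\frac\mu2I$. Hence $\hat a\pm z\in\mathcal B$, and $N\preceq M$ gives the last claim.

Finally, let $v=a^*-\hat a$. We have $\|v\|^2\le2D/\mu$ and $\Gamma\|v\|\le\mu/4$, so $\Gamma\|v\|^3\le D/2$. Taylor expansion at $a^*$ gives

$$|v^\top N^*v-2D|\le\tfrac\Gamma3\|v\|^3\le\tfrac D6,\qquad|\langle g,v\rangle-v^\top N^*v|\le\tfrac\Gamma2\|v\|^3\le\tfrac D4.$$

Thus $\langle g,v\rangle\ge3D/2$, and (4) gives $v^\top Mv\le6D$. By Cauchy–Schwarz, $9D^2/4\le6D\|g\|^2_{M^{-1}}$. □

From here on, $w$ denotes the weight after Step 2, and $e=\psi^\top(w-w^*)/\sigma$ is its normalized prediction error.

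**Lemma B.7 (One step).** *Condition on the history before $u$ is drawn, and let $a=\hat a+sz$. Then*

$$\mathbb E\Delta(a)\le55\chi\lambda\sigma^2+\frac{6\chi p}\lambda\,\mathbb Ee^2,\tag{5}$$

$$\mathbb E[Y^2\mid z]\le\sigma^2\le2H+2\mathbb V_hV_{h+1}^*(x,a).\tag{6}$$

*Proof.* For $v\in\{w,w^*\}$, define $F_v(y)=Q_v(\hat a+\sqrt\alpha M^{-1/2}y)$ on the unit ball of $\mathcal L$. Let $\bar g_v$ be the average of $\nabla F_v$ over this ball. We claim that

$$\|\bar g_v-\nabla F_v(0)\|\le\alpha.$$

For $M=LI$, this holds because $\nabla F_v$ is $\alpha$-Lipschitz. Under Assumption 4, the linear term of $\nabla F_v$ averages to zero, and the remainder is at most $\frac\Gamma2(2\alpha/\mu)^{3/2}\le\alpha$.

Since $\alpha\ge\lambda H\ge K^{-1/2}$, the stopping rule gives $\|\nabla F_w(0)\|\le\sqrt{2\alpha/\mu}\,\eta\le\alpha$. The divergence theorem and the symmetry of $u$ give

$$\bar g_w-\bar g_{w^*}=p\,\mathbb E[(F_w-F_{w^*})(u)\,u]=p\sigma\,\mathbb E[eu].$$

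Every unit $y\in\mathcal L$ has $\mathbb E\langle u,y\rangle^2=1/p$, so this vector has norm at most $\sigma\sqrt{p\,\mathbb Ee^2}$. Because $M^{-1/2}g=M^{-1/2}J^\top w^*\in\mathcal L$, we obtain

$$\sqrt\alpha\,\|g\|_{M^{-1}}=\|\nabla F_{w^*}(0)\|\le3\alpha+\sigma\sqrt{p\,\mathbb Ee^2}.$$

Therefore $\|g\|_{M^{-1}}^2\le18\lambda\sigma^2+2p\,\mathbb Ee^2/\lambda$, and Lemma B.6 gives (5).

For (6), inequality (2) gives $\beta b(\bar a)\le\gamma/2$. By Proposition B.2,

$$\big|\sigma^2-H-\mathbb V_h\overline V_{h+1}(\bar a)\big|\le2H\gamma.\tag{7}$$

For any $V:\mathcal S\to[0,H]$, both $r_h+\mathbb P_hV$ and $\mathbb V_hV$ are $\mathsf P$-Lipschitz in the action. The distance $\|a-\bar a\|$ is small. Also, at $\bar a$,

$$Q^*\le r_h+\mathbb P_h\overline V_{h+1}\le\overline Q\le Q^*+\gamma.$$

Hence $\mathbb E[Y^2\mid z]$ exceeds $\mathbb V_h\overline V_{h+1}(\bar a)$ by at most a small quantity. With (7), this proves the first inequality of (6).

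For the second, let $f=\overline V_{h+1}-V^*_{h+1}\in[0,H]$. Then $\mathbb P_hf^2(\bar a)\le H\gamma$, so $\mathbb V_h\overline V_{h+1}(\bar a)\le2\mathbb V_hV^*_{h+1}(\bar a)+2H\gamma$. Apply (7) and move from $\bar a$ to $a$. □

The next lemma shows that the global learner's errors do not reach the leading term.

**Lemma B.8 (Error bound).** *Fix $h$. Let $e_k$ be the prediction error at stage $h$ of episode $k$, or zero if that step is not local. On the event of Lemma B.4, and outside an event of probability $5e^{-\ell}$,*

$$S:=\sum_k\mathbb E_ke_k^2\le Cd\iota.$$

*Proof.* All variables defined here are zero at steps that are not local.

*The bias.* With $f=\overline V_{h+1}-V^*_{h+1}\ge0$, averaging over the sign gives

$$\mathbb E[Y\mid z]=\psi^\top w^*+\zeta,\qquad\zeta=\tfrac12\big[\mathbb P_hf(\hat a+z)-\mathbb P_hf(\hat a-z)\big].$$

For $c>0$, write $f=\min\{f,c\}+(f-c)_+$. By Assumption 1, the conditional mean of the first part is $G\sqrt d\,c$-Lipschitz. The second part lies between $0$ and $f^2/(4c)$. Thus

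$$|\zeta|\le G\sqrt d\,\|z\|c+\frac{\mathbb E[f(x')^2\mid z]}{4c}.$$

Optimizing over $c$ yields

$$\zeta^2\le G\sqrt d\,\|z\|\,\mathbb E[f(x')^2\mid z].$$

If $h=H$, then $f=0$. Otherwise $f(x')\le U_{h+1}(x',\bar\pi_{h+1}(x'))$. This width is either at most $\gamma$, or it triggers the switch and equals $\omega_k$. So $f(x')^2\le\gamma^2+\omega_k^2$, and Lemmas B.4 and B.6 give

$$\sum_k\mathbb E_k\zeta_k^2\le\mathsf PK^{-1/4}(K^{1/5}+\mathsf P)\le1.\tag{8}$$

*The potential.* Let $\Sigma^+$ and $w^+$ be the values after Step 5, and define

$$y=\frac{Y-\psi^\top w}\sigma,\qquad\xi=\frac{Y-\mathbb E[Y\mid z]}\sigma,\qquad q=\frac{\psi^\top(\Sigma^+)^{-1}\psi}{\sigma^2}.$$

Then $y=-e+\zeta/\sigma+\xi$. Projection cannot increase the distance to $w^*$, and $\sigma\ge1$. Therefore

$$\|w^+-w^*\|^2_{\Sigma^+}-\|w-w^*\|_\Sigma^2\le e^2+2ey+qy^2\le-\tfrac12e^2+2\zeta^2+2e\xi+qy^2.$$

The potential starts at no more than $4$, and cuts do not increase it. Summing gives

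$$\sum e_k^2\le8+4\sum\zeta_k^2+4\sum e_k\xi_k+2\sum q_ky_k^2.\tag{9}$$

Also $q=1-\det\Sigma/\det\Sigma^+\le\log(\det\Sigma^+/\det\Sigma)$, so $\sum q_k\le d\log(1+KR^2)$.

*Concentration.* We have $|e|,|\zeta|,|\psi^\top w|\le2\Gamma\|z\|$, $q\le\Gamma^2\|z\|^2$ and $|Y|\le H+1$. Thus $e^2,\zeta^2,|e\xi|,q$ and $qy^2$ are small, and in particular at most $1$. By (6), $\mathbb E[\xi^2\mid z]\le1$ and $\mathbb E[y^2\mid z]\le4$. Both $e$ and $q$ are determined by $z$ and the past, and $\mathbb E[\xi\mid z]=0$.

Five applications of Proposition B.1, together with (8), now give

$$S\le2\sum e_k^2+4\ell,\qquad\sum\zeta_k^2\le2+4\ell,\qquad\sum e_k\xi_k\le S/16+16\ell,$$

$$\sum q_ky_k^2\le8\sum\mathbb E_kq_k+4\ell\le16\sum q_k+36\ell.$$

Substituting into (9) yields $S\le S/2+Cd\iota$. □

We can now state Theorem 3.1 in full.

**Theorem B.9.** *Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. Let $\chi=1$ if Assumption 4 also holds, and $\chi=L/\mu$ otherwise. There are an absolute constant $C$ and a polynomial $K_0$ as in (1) such that, for $K\ge K_0$ and any adaptive choice of initial states, CTD satisfies*

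$$\operatorname{Regret}(K)\le C\chi\sqrt{\min\{m,d\}\,d\,H^3K\log(4dHK/\delta)}$$

*with probability at least $1-\delta$. For arbitrary $K$, the bound holds after adding $HK_0$.*

*CTD uses $\operatorname{poly}(K,K_0)$ feature and Jacobian evaluations, matrix operations and convex projections. Under 3(a), it also makes polynomially many calls to the given routine.*

*Proof of Theorem B.9.* The events of Proposition B.2, Lemma B.4 and Lemma B.8 for all $h$ hold together with probability at least $1-\delta/2-(5H+1)e^{-\ell}\ge1-\delta$.

Let $Z_k=V^*_{\tau_k}(x^k_{\tau_k})-Q^{\bar\pi}_{\tau_k}(x^k_{\tau_k},a^k_{\tau_k})$, with $Z_k=0$ if there is no switch. Telescoping the Bellman equation gives

$$V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)=\mathbb E_k\Big[\sum_{h<\tau_k}\Delta_h(x_h^k,a_h^k)+Z_k\Big].$$

By (5),

$$\operatorname{Regret}(K)\le\underbrace{55\chi\lambda\sum_k\mathbb E_k\sum_{h<\tau_k}\sigma_{k,h}^2}_{\text{(i)}}+\underbrace{\frac{6\chi p}\lambda\sum_{k,h}\mathbb E_ke_{k,h}^2}_{\text{(ii)}}+\underbrace{\sum_k\mathbb E_kZ_k}_{\text{(iii)}}.$$

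**Bound for Term (i):** Along any trajectory, $V_h^*-\mathbb P_hV^*_{h+1}=r_h+\Delta_h\ge0$. Shifting the index in the second moments gives

$$\mathbb E_k\sum_h\mathbb V_hV^*_{h+1}\le\mathbb E_k\sum_h\big[(V_h^*)^2-(\mathbb P_hV^*_{h+1})^2\big]\le2H\,\mathbb E_k\sum_h(r_h+\Delta_h)=2HV_1^*(x_1^k)\le2H^2.$$

By (6), term (i) is at most $330\chi\lambda H^2K=330\chi\sqrt{pdH^3K\iota}$.

**Bound for Term (ii):** Lemma B.8 bounds it by $C\chi pdH\iota/\lambda=C\chi\sqrt{pdH^3K\iota}$.

**Bound for Term (iii):** If the switch plays $\bar a$, then $\omega_k>\gamma$, and Lemma B.3 gives $Z_k\le\omega_k$. If it plays a probe, then $\omega_k^2>\gamma$ and $Z_k\le H$. In both cases $Z_k\le H\omega_k^2/\gamma$. By Lemma B.4, term (iii) is at most $\mathsf PK^{2/5}\le\sqrt K$.

Adding the three terms proves the bound. For $K<K_0$, regret is at most $HK_0$. The computational claim follows from the iteration counts in Lemmas B.3 and B.5, since each episode calls the search at $O(KH)$ states. □

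**Theorem B.10 (Lower bound).** *Let $d\ge10$, $m\ge1$, $H\ge2$ and $K\ge d^2H$. For every algorithm, there are an MDP and a fixed sequence of initial states such that*

$$\mathbb E\operatorname{Regret}(K)\ge c\sqrt{\min\{m,d\}\,d\,H^3K},$$

*where $c>0$ is absolute. The MDP satisfies Assumptions 1, 2, 3(a), 3(b) and 4, with $G=1$, $L=\mu=1/8$, $\Delta_0=1/64$ and $\kappa_0=8R$.*

*Proof of Theorem B.10.*

**Construction:** Set

$$\bar m=\min\{m,\lfloor d/10\rfloor\},\qquad n=\Big\lfloor\frac d{10\bar m}\Big\rfloor,\qquad K'=\lfloor K/n\rfloor,\qquad\epsilon=\tfrac1{16}(H^3K')^{-1/4}.$$

Then $K'\ge\bar m^2H$, so $\sqrt{\bar m}\,\epsilon H\le1/16$.

The states are $1,\dots,n$ and an absorbing state $\star$. The action set is $\mathbb B(0,2)$, and the rewards are

$$r(j,a)=\tfrac14-\tfrac1{16}\|a\|^2,\qquad r(\star,a)=1-\tfrac1{16}\|a\|^2.$$

At stage $h$, state $j$ moves to $\star$ with probability $\frac1{2H}+\langle\vartheta_{h,j},a_{1:\bar m}\rangle$ and otherwise stays at $j$. Here $\vartheta_{h,j}\in\{\pm\epsilon\}^{\bar m}$ is unknown. The probability lies in $[\frac1{4H},\frac1H]$. Initial states cycle through $1,\dots,n$, and we count only the first $nK'$ episodes.

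**The assumptions:** Use the following features, padded with zeros to dimension $d$:

$$\phi(j,a)=\tfrac12\big(\mathbf e_j,\ \tfrac12\mathbf e_j\otimes a_{1:\bar m},\ 0,\ r(j,a)\big),\qquad\phi(\star,a)=\tfrac12\big(0,0,1,r(\star,a)\big).$$

For $|f|\le1$, the weight of $\mathbb P_hf$ has $n+1$ entries of size at most $2$, and $n$ blocks $4(f(\star)-f(j))\vartheta_{h,j}$ of norm at most $1$. Its squared norm is at most $5n+4\le d$. The reward weight has norm $2$. Thus Assumptions 1 and 4 hold with $G=1$. Taking $\mathcal W$ to be the weights in $\mathbb B(0,R)$ with reward coordinate $2$ gives $L=1/8$.

Every backup is a constant minus $\|a-a^\circ\|^2/16$. At $\star$ we have $a^\circ=0$, and at $j$ we have $a^\circ=8(V(\star)-V(j))(\vartheta_{h,j},0)$. In both cases $\|a^\circ\|\le1/2$. This gives Assumption 2, and 3(b) with $\mathcal C=\mathbb B(0,1)$. Every $Q_w$ is an isotropic quadratic on a ball, so 3(a) holds as well.

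**The gaps:** The difference $D_h=V_h^*(\star)-V_h^*(j)$ satisfies $D_{H+1}=0$, $|D_h|\le H$, and

$$D_h=D_{h+1}+\frac34-\frac{D_{h+1}}{2H}-4\bar m\epsilon^2D_{h+1}^2\ge D_{h+1}+\frac15.$$

It does not depend on the signs of $\vartheta$. For $h\le H/2$, the number $o_h=8\epsilon D_{h+1}$ lies in $[\frac45H\epsilon,8H\epsilon]$, and

$$\Delta_h(j,a)\ge\frac1{16}\sum_{i\le\bar m}\big(a_i-o_h\operatorname{sign}\vartheta_{h,j,i}\big)^2.\tag{10}$$

**Testing one sign:** Fix $(h,j,i)$ with $h\le H/2$, and fix all other signs. Let $\mathbb E_\pm$ correspond to the two values of this sign. Put $S_\pm=\mathbb E_\pm\sum(a_i\mp o_h)^2$, where the sum runs over visits to $j$ at stage $h$. There are at most $K'$ such visits, and at least $K'/2$ in expectation. We claim that

$$S_++S_-\ge K'o_h^2/4.\tag{11}$$

We may assume $S_+\le K'o_h^2$. The divergence between Bernoulli laws with means $y$ and $y'$ is at most $(y-y')^2/(y'(1-y'))$. By the chain rule, the divergence between the two laws of the history is at most

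$$32H\epsilon^2\,\mathbb E_+\sum a_i^2\le64H\epsilon^2(S_++K'o_h^2)\le8192H^3\epsilon^4K'=\tfrac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. Let $T_+$ and $T_-$ count the visits with $a_i\ge0$ and $a_i<0$. Then

$$S_++S_-\ge o_h^2(\mathbb E_+T_-+\mathbb E_-T_+)\ge o_h^2(K'/2-K'/4),$$

which proves (11).

**Averaging:** Expected regret is the expected sum of the gaps. By (10) and (11), its average over uniform signs is at least an absolute constant times

$$Hn\bar m\cdot K'H^2\epsilon^2=\tfrac1{256}\,n\bar m\sqrt{H^3K'}.$$

Finally, $K'\ge K/(2n)$, $n\bar m\ge d/20$ and $\bar m\ge\min\{m,d\}/20$. Some choice of signs therefore gives the stated bound. □
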